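\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\CEhat}{\widehat{\mathrm{CE}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Bet}{Beta}

\title{The Optimal Perturbation for Measuring Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

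\begin{document}
\maketitle

\begin{abstract}
Calibration error cannot be estimated without assumptions, but it becomes estimable if the scores are perturbed before deployment. Earlier work fixes the perturbation. We optimize over all randomized, data-dependent perturbations that move the scores by at most $h$ on average. For binary, multiclass and second-order calibration with $d$-dimensional scores, the calibration error of the deployed predictor can be estimated at rate $1/\sqrt n$ if and only if $h\gtrsim n^{-1/(d+2)}$. We also find the rate below this threshold, and the sample complexity up to constant factors. In the second-order case, a perturbation of size $n^{-1/4}$ permits error $O(n^{-1/2})$, whereas $\sech$ noise or grid bucketing of that size forces error $\Omega(n^{-1/4}/\sqrt{\log n})$. An optimal scheme at the threshold is simple: form equal-mass bins and release a Beta draw around each bin mean. This noise raises the true calibration error by exactly the bias of the usual binned estimator. Our lower bound shows that such an increase is necessary.
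\end{abstract}

\section{Introduction}

No amount of data suffices to estimate the calibration error of an arbitrary predictor \citep{lee2023}. One response is to change the predictor slightly, deploy the changed version, and measure that instead. Bucketing is the traditional way to do so. \citet{ciosek2026a} proposed adding $\sech$ noise of bandwidth $h$. \citet{ciosek2026b} applied this noise to predictors that report an epistemic variance as well as a mean. They estimated the resulting second-order calibration error at rate $O_h(\log^{3/2}n/\sqrt n)$ and proved an $\Omega(1/\sqrt n)$ lower bound.

That result holds the kernel and its bandwidth fixed. Both are design choices, and a designer wants to change the predictor as little as possible. How small can the perturbation be if we want to know the calibration error to a given accuracy? Which perturbation achieves this, and does any perturbation do better than buckets? The tradeoff between perturbation and partitioning is among the open questions of \citet{ciosek2026b}, as is the multiclass case.

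We answer these questions by treating the perturbation as part of the statistical procedure. The main obstacle to fast estimation turns out to be the kink of the absolute value in the definition of the error, which smoothing the calibration function does not remove. A suitable noise, added \emph{after} bucketing, does remove it. The number of buckets then drops out of the leading term of the estimation error.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Unbiased estimation} (Lemmas~\ref{lem:beta} and~\ref{lem:narrow}): we give noise laws under which the calibration error of a bucket is a polynomial in its label mean, and so has an unbiased estimator.
\item \textbf{Rate $1/\sqrt n$ with a vanishing perturbation} (Proposition~\ref{prop:upper}): moving scores by $O(n^{-1/(d+2)})$ yields a distribution-free confidence interval of width $O(1/\sqrt n)$, with explicit constants.
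\item \textbf{The optimal tradeoff} (Theorem~\ref{thm:main}, Corollary~\ref{cor:samples}): a lower bound for all perturbations, including those fitted to the labels, shows that this threshold is sharp and determines the sample complexity up to constants.
\item \textbf{Separation from existing schemes} (Corollary~\ref{cor:sech}): at the threshold, $\sech$ noise and grid bucketing lose a power of $n$, whatever estimator is used.
\end{enumerate}

\section{Setup}
\label{sec:setup}

We observe $n$ i.i.d.\ pairs $(S_i,W_i)$ of a score and a label. The score lies in a convex set $\M\subset[0,1]^D$ of dimension $d$. It predicts the mean of a statistic $Z\in\{0,1\}^D$ of the label. We treat three tasks together.
\begin{itemize}
\item \emph{Binary.} Here $Z=W\in\{0,1\}$, $\M=[0,1]$ and $d=D=1$.
\item \emph{Multiclass.} Here $Z$ is the one-hot encoding of one of $D$ classes, $\M$ is the probability simplex and $d=D-1$.
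\item \emph{Second-order.} Here $W=(Y^{(1)},Y^{(2)})$ is a 2-snapshot, that is, two binary labels drawn independently for the same input, and $Z=(Y^{(1)},Y^{(1)}Y^{(2)})$. The predicted mean is $S_1$ and the predicted epistemic variance is $S_2-S_1^2$. Thus $\M=\{s\in[0,1]^2:s_1^2\le s_2\le s_1\}$ and $d=D=2$.
\end{itemize}
In each task the mean $\eta\in\M$ of $Z$ determines the law $q_\eta$ of $W$. This law is affine in $\eta$, and it is strictly positive on the relative interior of $\M$. For 2-snapshots it gives the outcomes $11,10,01,00$ the probabilities $\eta_2$, $\eta_1-\eta_2$, $\eta_1-\eta_2$, $1-2\eta_1+\eta_2$.

A data distribution $P$ consists of an arbitrary law for $S$ and an arbitrary measurable calibration function $\eta:\M\to\M$, with $W\mid S\sim q_{\eta(S)}$. Throughout, $\norm{\cdot}$ is the $\ell_1$ norm. Constants depend only on the task, and $c,C>0$ may change from line to line.

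\begin{definition}[Perturbation]
A perturbation is a Markov kernel $K$ from $\M$ to $\R^D$. Given $S$, the deployed score $T\sim K(\cdot\mid S)$ is drawn independently of $W$. Its calibration error, displacement and injected error are
\[
\CE=\E\norm{\E[Z\mid T]-T},\qquad
\Delta=\E\norm{S-T},\qquad
\Lambda=\E\norm{\E[S\mid T]-T}.
\]
\end{definition}

In the second-order task with the $\sech$ kernel, $\CE$ is the quantity $\CE_2^{\mathrm{pert}}$ of \citet{ciosek2026b}.

\paragraph{Intuitions.} The displacement says how far the scores move. It bounds the change in any expected loss that is $1$-Lipschitz in the score. The injected error says how much miscalibration the perturbation can create. Indeed, the triangle inequality and Jensen's inequality give
\[
\CE\le\E\norm{\eta(S)-S}+\Lambda,\qquad \Lambda\le\Delta,
\]
and $\CE=\Lambda$ when the original predictor is calibrated.

\begin{definition}[Minimax risk over perturbations]
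A procedure maps the sample, possibly at random, to a kernel $K$ and a number $\CEhat$. The quantities $\CE,\Delta,\Lambda$ refer to this kernel applied to a fresh draw from $P$, so they depend on the sample. The risk of the procedure is $\sup_P\E|\CEhat-\CE|$. Let $R_n(h,\beta)$ be the infimum of the risk over procedures that satisfy
\[
\E\Delta\le h\quad\text{and}\quad\E\Lambda\le\beta\qquad\text{for every }P.
\]
Write $R_n(h)=R_n(h,h)$ for the case where only displacement is constrained.
\end{definition}

\paragraph{Goals.} We want to determine $R_n(h)$ and a procedure that attains it. The refinement $R_n(h,\beta)$ will explain why other perturbations fall short. Table~\ref{tab} previews the second-order case.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Perturbation & Displacement & Best possible estimation error\\
\midrule
Rounding to a grid & $n^{-1/4}$ & $\Omega(n^{-1/4}/\sqrt{\log n})$\\
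$\sech$ noise & $n^{-1/4}$ & $\Omega(n^{-1/4}/\sqrt{\log n})$\\
Optimal (Algorithm~\ref{alg}) & $n^{-1/4}$ & $\Theta(n^{-1/2})$\\
Optimal & $c\,(n\log n)^{-1/4}$ & $\Theta((n\log n)^{-1/4})$\\
\bottomrule
\end{tabular}
\caption{Worst-case error of estimating the second-order calibration error of the deployed predictor. In the last row, $c$ is a small constant.}
\label{tab}
\end{table}

\section{The Dithered Perturbation and Unbiased Estimation}

\paragraph{Key insight: polynomiality.} Consider a bucket with label mean $x\in[0,1]$. If we deploy the constant $s$ on it, its calibration error is $|x-s|$. The expectation of any statistic of $m$ labels is a polynomial in $x$, so every estimator is biased. These biases need not cancel across buckets. Suppose instead that we deploy a random value $V$ near $s$. The error becomes $\E|x-V|$, whose second derivative in $x$ is twice the density of $V$. If this density is a polynomial on $[0,1]$, so is the error. It can then be estimated without bias, and the estimation errors of different buckets average out.

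\subsection{The perturbation scheme}
\label{sec:scheme}

Fix a map $\gamma$ from $[0,1]$ onto $\M$ with $\norm{\gamma(u)-\gamma(u')}\le L|u-u'|^{1/d}$. In the binary task take the identity, with $L=1$. Otherwise compose the Hilbert curve in $[0,1]^d$, an affine map whose image contains $\M$, and the Euclidean projection onto $\M$. Order scores by $\tau(s)=\min\gamma^{-1}(s)$. Break ties with an independent uniform variable attached to each score.

Sort $4mB-1$ sample scores, and use those of ranks $4m,8m,\dots,4m(B-1)$ as cut points. They define $B$ bins. Let $\bar s_j$ be the average of the $4m-1$ sample scores strictly inside bin $j$. A new score is assigned to its bin $J$ and replaced by a draw from a dither centred at $\bar s_J$.

\begin{definition}[Dither]
\label{def:dither}
A dither of order $m$, width $\omega$ and gain $G\ge1$ is a family $(\nu_s)_{s\in\M}$ of laws on $[0,1]^D$ with the following properties. If $V\sim\nu_s$, then $\E\norm{V-s}\le\omega$. Moreover, for each coordinate $r$ there is a function $g_{s,r}:\{0,\dots,m\}\to\R$ with
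\[
\E\,g_{s,r}(\Bin(m,x))=\E|x-V_r|\quad(0\le x\le1),
\qquad |g_{s,r}(i+1)-g_{s,r}(i)|\le G/m .
\]
\end{definition}

Draws from different bins can overlap. To keep the bins distinguishable, we finally round the draw to a fine net that is specific to its bin. This amounts to storing the bin index in the trailing digits of the score. Appendix~\ref{app:variants} removes this step at a logarithmic cost in displacement.

\subsection{The dither lemmas}

Our first dither uses the classical duality between the binomial and Beta laws. We read $\Bet(0,m)$ and $\Bet(m,0)$ as point masses at $0$ and $1$.

\begin{lemma}[Beta dither]
\label{lem:beta}
Let $s\in[0,1]$. Let $A\in\{\lfloor ms\rfloor,\lceil ms\rceil\}$ have mean $ms$, and let $V\mid A\sim\Bet(A,m-A)$. Then
\begin{equation}
\label{eq:beta}
\E|x-V|=\E\Bigl|\frac{\Bin(m,x)}{m}-s\Bigr|\qquad\text{for all }x\in[0,1].
\end{equation}
Applied to each coordinate, this gives a dither of order $m$, width $D/(2\sqrt m)$ and gain $1$, with $g_{s,r}(i)=|i/m-s_r|$.
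\end{lemma}

\begin{proof}
Both sides are affine in $s$ between consecutive multiples of $1/m$, so assume $s=a/m$ for an integer $a$. The cases $a=0,m$ are immediate. Otherwise, the second difference of $i\mapsto|i-a|/m$ equals $2/m$ at $a$ and vanishes elsewhere. The right side therefore has second derivative
\[
2(m-1)\binom{m-2}{a-1}x^{a-1}(1-x)^{m-a-1}.
\]
This is twice the density of $V$, which is the second derivative of the left side. The two sides agree at $x=0$ and $x=1$, so they are equal. Setting $x=s$ in \eqref{eq:beta} bounds the width.
\end{proof}

The right side of \eqref{eq:beta} is the mean of the usual binned estimate computed from $m$ labels. That estimate is biased for the bucketed predictor, but it is unbiased for the dithered one.

When $D\ge2$, Beta draws may leave $\M$, as $\sech$ draws may. Our second dither stays in $\M$. It can also be narrower than $1/\sqrt m$, at the cost of a larger gain. The proof is in Appendix~\ref{app:narrow}.

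\begin{lemma}[Narrow dither]
\label{lem:narrow}
There is a constant $C$ such that, for all integers $1\le k\le m/C$, there is a dither of order $m$ supported in $\M$ with width $C/k$ and gain $3\exp(Ck^2/m)$.
\end{lemma}

\section{Our Algorithm and Estimator}

Algorithm~\ref{alg} gives the full procedure. The kernel is built from scores alone, and labels enter only the estimate. The average in line~4 is a sum of $D$ hypergeometric expectations with at most $m+1$ terms each, so no subsets need to be enumerated.

\begin{algorithm}[t]
\caption{Perturbing a predictor and estimating its calibration error}
\label{alg}
\begin{algorithmic}[1]
\Require Sample $(S_i,W_i)_{i=1}^n$, number of bins $B\le n/8$, dither of order $m=\lfloor n/(8B)\rfloor$
\State Form the bins and their centres $\bar s_j$ from the first $4mB-1$ scores (Section~\ref{sec:scheme})
\State Fix disjoint finite $1/n$-nets $\mathcal T_1,\dots,\mathcal T_B$ of $\M$ (of $[0,1]^D$ if the dither leaves $\M$)
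\State Assign the remaining $n'=n-4mB+1$ observations to bins, and let $N_j$ be the count in bin $j$
\State If $N_j\ge m$, let $U_j$ be the average of $\sum_{r=1}^D g_{\bar s_j,r}\bigl(\sum_{i\in I}Z_{i,r}\bigr)$ over all $m$-subsets $I$ of these $N_j$ observations; otherwise let $U_j=0$
\State Define $K$: given a score, find its bin $J$, draw $V\sim\nu_{\bar s_J}$, and output a point $T\in\mathcal T_J$ nearest to $V$
\State \Return $K$ and $\CEhat=\sum_{j=1}^B(N_j/n')\,U_j$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Guarantee for Algorithm~\ref{alg}]
\label{prop:upper}
Suppose the dither has width $\omega$ and gain $G$. For every $P$,
\begin{gather}
\E\Delta\le\frac{2L}{B^{1/d}}+\omega+\frac1n,\qquad
\E\Lambda\le\frac{2L\sqrt D}{B^{1/d}\sqrt m}+\omega+\frac1n,\label{eq:cost}\\
\E|\CEhat-\CE|\le\frac{DG}{\sqrt n}+\frac1n+2DBe^{-m/4}.\label{eq:risk}
\end{gather}
For every $\delta\in(0,1)$, with probability at least $1-\delta-2Be^{-m/4}$,
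\[
|\CEhat-\CE|\le DG\sqrt{\frac{2\log(2/\delta)}{n}}+\frac1n .
\]
\end{proposition}

See Appendix~\ref{app:upper} for the proof. With the Beta dither and $B\asymp n^{d/(d+2)}$, the displacement is $O(n^{-1/(d+2)})$ and the risk is at most $D/\sqrt n+O(1/n)$.

The constants are small. In the binary task with $n=10^7$ and $B=256$, the bounds give expected displacement below $0.015$, expected injected error below $0.0073$, and a $95\%$ interval of half-width below $0.0009$. For comparison, \citet{ciosek2026a} report an accuracy of about $0.02$ at this sample size with $\sech$ bandwidth $2^{-6}\approx0.016$.

\section{Main Theoretical Result}

\begin{theorem}[Minimax rate over all perturbations]
\label{thm:main}
For each task there are constants $h_0,C_0,c,C>0$ with the following property. Suppose that $n\ge3$ and
\begin{equation}
\label{eq:range}
h\le h_0,\qquad nh^d\ge C_0\log n,\qquad h\sqrt{C_0/(nh^d)}\le\beta\le h .
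\end{equation}
Put $\lambda=1/(nh^d\beta^2)$. Then
\[
c\min\Bigl\{\frac{e^{c\lambda}}{\sqrt n},\ \frac1{\sqrt{nh^d\log(1/h)}}\Bigr\}
\ \le\ R_n(h,\beta)\ \le\
C\min\Bigl\{\frac{e^{C\lambda}}{\sqrt n},\ \frac1{\sqrt{nh^d\log(1/h)}}\Bigr\}.
\]
The upper bound is attained by a kernel that does not use the labels and takes values in $\M$. In particular, for any sequence $0<h_n\le h_0$,
\[
R_n(h_n)=O(1/\sqrt n)\quad\Longleftrightarrow\quad h_n=\Omega\bigl(n^{-1/(d+2)}\bigr).
\]
\end{theorem}

The upper bound is proved in Appendix~\ref{app:mainupper} and the lower bound in Appendix~\ref{app:mainlower}. The second condition in \eqref{eq:range} asks for logarithmically many observations per cell of side $h$. When $\beta=h$, the third condition follows from the second.

The constants in the two exponents differ. This costs only a constant factor in the number of samples, as we show in Appendix~\ref{app:samples}.

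\begin{corollary}[Sample complexity]
\label{cor:samples}
There is a constant $c_0>0$ such that the following holds for $0<h\le c_0$ and $0<\varepsilon\le c_0/\log(1/h)$. The least $n$ with $R_n(h)\le\varepsilon$ is
\[
\Theta\Bigl(\frac1{\varepsilon^2}+\frac{H}{\log(e+\varepsilon^2H)}\Bigr),
\qquad\text{where }H=\frac{1}{h^d\max\{\varepsilon,h\}^2}.
\]
\end{corollary}

\paragraph{Origin of the threshold.} A cell of side $h$ holds about $nh^d$ observations, so its label mean is known to within $(nh^d)^{-1/2}$. The parameter $\lambda$ is the squared ratio of this uncertainty to the permitted dither width $\beta$. The rate is parametric when the dither is at least as wide as the uncertainty. It deteriorates quickly when the dither is narrower. As $h$ falls from $n^{-1/(d+2)}$ to a small multiple of $(n\log n)^{-1/(d+2)}$, the risk $R_n(h)$ rises from order $n^{-1/2}$ to order $(n\log n)^{-1/(d+2)}$.

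\paragraph{Comparison with bucketing.} Rounding to a grid of mesh $h$ requires at least of order $h^{-d}\varepsilon^{-2}/\log(1/h)$ samples (Corollary~\ref{cor:sech}). The costs of resolution and accuracy multiply. With the optimal perturbation they add, since $O(h^{-d-2}+\varepsilon^{-2})$ samples suffice. The gain appears when $\varepsilon\ll h$.

\paragraph{Injected error is necessary.} A dither makes a calibrated predictor slightly miscalibrated. Theorem~\ref{thm:main} shows that this cannot be avoided. In the range \eqref{eq:range}, any procedure with $h\to0$ and risk $O(1/\sqrt n)$ needs $\beta=\Omega((nh^d)^{-1/2})$.

\section{Lower Bound and Minimax Optimality over All Perturbations}

Standard lower bounds concern a fixed functional. Here the procedure chooses the functional after seeing the labels. It could, for example, move each score away from its estimated label mean, so that the sign of the residual is easier to guess. The next proposition limits what any such strategy can gain.

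\begin{proposition}[Lower bound for data-dependent kernels]
\label{prop:lower}
Let $\M_0$ be a compact subset of the relative interior of $\M$. There are constants $c_1,C_1>0$, depending only on the task and on $\M_0$, with the following property.

Let $\mu$ be a law on $\M_0$, partitioned into $B$ cells of mass $1/B$, and let $J$ be the cell of $S$. Let $\hat J:\R^D\to\{1,\dots,B\}$ be measurable. Let $k$ be a positive integer with $\Gamma:=\min\{k^2B/n,\,k\}\ge C_1$. Suppose that, for every $P$ with score law $\mu$, a procedure satisfies
\[
\E\Lambda\le c_1/k,\qquad \Pr(\hat J(T)\ne J)\le c_1,
\]
where the probability also averages over the sample. Then its risk is at least
\[
\frac{c_1}{k}\min\Bigl\{1,\ \frac{e^{\Gamma/2}}{\sqrt B}\Bigr\}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:lower}, uses a path of priors along which the law of the data barely changes. We differentiate the posterior mean of $\CE$ along this path with the data held fixed. The kernel is then fixed as well. A deterministic inequality, valid for every kernel, controls its effect on the derivative.

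The same proposition applies to specific kernels. Symmetric noise moves smoothly distributed scores by about $h$ but injects an error of only $O(h^2)$, which is too little. This gives the following corollary, proved in Appendix~\ref{app:sech}.

\begin{corollary}[Bucketing and $\sech$ noise]
\label{cor:sech}
Let $n\ge3$, $h\le h_0$ and $nh^d\ge C_0\log n$, for suitable constants $h_0,C_0$. Every estimator of $\CE$ has risk at least $c/\sqrt{nh^d\log(1/h)}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The kernel rounds to the nearest point of $\M$ whose first $d$ coordinates are multiples of $h$.
\item[(b)] The task is second-order, the kernel is the bandwidth-$h$ $\sech$ perturbation of \citet{ciosek2026b}, and $nh^6\log n\le c$.
\end{enumerate}
\end{corollary}

Part (b) is consistent with the fixed-$h$ rate of \citet{ciosek2026b}, whose constant depends on $h$. The advantage of dithering is also not due to data dependence alone. At $h=n^{-1/5}$, a data-independent dither has second-order risk $O(n^{-2/5})$ (Appendix~\ref{app:variants}), while part (b) gives $\Omega(n^{-3/10}/\sqrt{\log n})$.

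\section{Related Work}

\paragraph{Perturbation and higher-order calibration.} The closest papers are \citet{ciosek2026a,ciosek2026b}. We take from them the idea of measuring the perturbed, deployed predictor, and the two-moment error. Higher-order calibration from snapshots is due to \citet{ahdritz2025}, who use a fixed partition. Noise has also been used to define continuous calibration measures \citep{blasiok2024,chidambaram2024} and to obtain guarantees for decision making \citep{hartline2025,gopalan2026}. We know of no earlier work that minimizes estimation risk over perturbations.

\paragraph{Calibration measurement.} \citet{futami2024} bound the statistical error of the binned $\ell_1$ estimator by $O(\sqrt{B/n})$. \citet{kumar2019} analyze a debiased estimator of the squared error and ask whether provable gains are possible for $\ell_1$. \citet{gupta2021} note that no unbiased $\ell_1$ estimator is known to them. For the squared error, \citet{sun2024} give confidence intervals, and \citet{chatterjee2026} give a rank-based proxy that can be estimated at rate $1/\sqrt n$. For the unperturbed $\ell_1$ error, \citet{berta2026} give a lower bound in expectation, and \citet{whitehouse2025} give asymptotic intervals under regularity conditions by smoothing the functional. Our intervals are two-sided, non-asymptotic and free of assumptions, and they concern the perturbed predictor.

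\paragraph{Non-smooth functionals.} Estimating an $\ell_1$ norm by polynomial approximation, with lower bounds from moment matching, goes back to \citet{lepski1999} and \citet{cai2011}. \citet{jiao2018} obtain the rate $\sqrt{B/(n\log n)}$ for the $\ell_1$ distance on $B$ symbols. The second term in Theorem~\ref{thm:main} and Corollary~\ref{cor:sech}(a) are instances of the same phenomenon, and our priors belong to this tradition. What we add is the design of a perturbation for which no approximation is needed, and a lower bound that survives a data-dependent choice of the functional.

\paragraph{Other ingredients.} Dithering is a standard technique in quantization \citep{gray1993}. Identity~\eqref{eq:beta} is a relative of the mean absolute deviation formulas surveyed by \citet{diaconis1991}, and we claim only its use here as new. \citet{vinayak2019} prove a bound like Lemma~\ref{lem:coef} with an additional factor of order $\sqrt N$, which we cannot afford. Stratification along the Hilbert curve appears in \citet{he2016}. \citet{gupta2021} analyze equal-mass bins through the conditional independence of order statistics, as we do.

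\section{Conclusion}

Moving $d$-dimensional scores by order $n^{-1/(d+2)}$ is necessary and sufficient for estimating the calibration error of the deployed predictor at the parametric rate. Equal-mass binning followed by dithering attains this threshold, and grid bucketing and $\sech$ noise do not. As in earlier work on perturbation, the guarantee is about the predictor that is deployed, and not about the original one. Appendix~\ref{app:open} lists what remains open.

\appendix

\section{Proofs of the Upper Bounds}

\subsection{Auxiliary lemma}

\begin{lemma}[Bernstein coefficients]
\label{lem:coef}
Let $p(x)=\sum_{i=0}^Nb_i\binom Nix^i(1-x)^{N-i}$ have degree at most $\ell\le N/2$, and suppose $|p|\le1$ on $[0,1]$. Then $|b_i|\le3e^{2\ell^2/N}$ for all $i$.
\end{lemma}

\begin{proof}
We have $b_0=p(0)$ and $b_N=p(1)$, so let $0<i<N$. Put $x=i/N$, $u=1-x+xe^{\ii\phi}$ and $z=xe^{\ii\phi}/u$. Whenever $u\neq0$,
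\[
u^Np(z)=\sum_{l=0}^N b_l\Pr(\Bin(N,x)=l)\,e^{\ii l\phi}.
\]
Define $t\ge0$ by $\cosh t=1/|u|=|z|+|1-z|$. Thus $z$ lies on the Bernstein ellipse of $[0,1]$ with parameter $e^t$, and Bernstein's growth inequality gives $|p(z)|\le e^{\ell t}$.

For $0\le a\le1$, the supremum of $at-\log\cosh t$ is the Kullback--Leibler divergence of $\mathrm{Bernoulli}(\frac{1+a}2)$ from $\mathrm{Bernoulli}(\frac12)$. This is at most their $\chi^2$ divergence, which is $a^2$. Taking $a=2\ell/N$ gives $|u|^{N/2}|p(z)|\le e^{2\ell^2/N}$. For $|\phi|\le\pi$ we also have
\[
|u|^2=1-4x(1-x)\sin^2(\phi/2)\le e^{-4x(1-x)\phi^2/\pi^2}.
\]
Extracting the $i$-th Fourier coefficient therefore yields
\[
|b_i|\Pr(\Bin(N,x)=i)\le e^{2\ell^2/N}\int_{-\pi}^{\pi}|u|^{N/2}\frac{d\phi}{2\pi}
\le e^{2\ell^2/N}\frac{\sqrt\pi}{2\sqrt{Nx(1-x)}} .
\]
The standard Stirling bound $\Pr(\Bin(N,x)=Nx)\ge(8Nx(1-x))^{-1/2}$ finishes the proof, since $\sqrt{2\pi}<3$.
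\end{proof}

\subsection{Proof of Lemma~\ref{lem:narrow}}
\label{app:narrow}

We may assume that $k$ is odd. With $T_k$ the Chebyshev polynomial, let $\kappa(u)=(2T_k(u/2)/(ku))^4$. This is an even polynomial of degree less than $4k$, and $\kappa(2\sin\phi)=(\sin k\phi/(k\sin\phi))^4$. Hence
\begin{equation}
\label{eq:needle}
0\le\kappa(u)\le\min\{1,16(ku)^{-4}\}\ \text{ for }|u|\le2,
\qquad \kappa(u)\ge(2/\pi)^4\ \text{ for }|u|\le1/k .
\end{equation}
We take densities on $\M$ with respect to Lebesgue measure in the first $d$ coordinates. By convexity, the set $\M_s=s+(\M-s)/k$ lies in $\M$. Its volume is of order $k^{-d}$, and each of its points is within $1/k$ of $s$ in every coordinate.

\paragraph{Binary and multiclass tasks.} Let $\nu_s$ have density proportional to $\prod_{r\le d}\kappa(t_r-s_r)$. Integrating over $\M_s$ shows that the normalizer is at least $ck^{-d}$. By \eqref{eq:needle}, the unnormalized integral of $\norm{t-s}$ is at most $Ck^{-d-1}$. So the width is at most $C/k$. Each coordinate has a polynomial density of degree $O(k)$ on $[0,1]$. For the simplex, this follows by writing the slice $\{t_r=x\}$ as $1-x$ times a fixed simplex.

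\paragraph{Second-order task.} Let $\nu_s$ have density proportional to
\[
t_1\bigl(\kappa(t_1-s_1)+\kappa(t_1+s_1)\bigr)\kappa(t_2-s_2).
\]
The average of $t_1$ over $\M_s$ is $(1-1/k)s_1+1/(2k)\ge(s_1+1/k)/4$. So the normalizer is at least $c(s_1+1/k)k^{-2}$. Next use \eqref{eq:needle} together with $t_1\le s_1+|t_1-s_1|$ and $t_1+s_1\ge|t_1-s_1|$. These bound the unnormalized integral of $\norm{t-s}$ by $C(s_1+1/k)k^{-3}$. The width is again at most $C/k$.

Integrating the density over $t_2\in[t_1^2,t_1]$ gives a polynomial in $t_1$. The density is an odd polynomial in $t_1$, so its antiderivative in $t_1$ is even. Integrating over $t_1\in[t_2,\sqrt{t_2}]$ therefore gives a polynomial in $t_2$. Both marginals have degree $O(k)$.

\paragraph{The gain.} In all three tasks, $\Phi(x)=\E|x-V_r|$ satisfies $\Phi'(x)=2\Pr(V_r\le x)-1$. On $[0,1]$ this is a polynomial of degree $O(k)$, bounded by $1$. Its degree is at most $(m-1)/2$ when $k\le m/C$. Let $g_{s,r}(0),\dots,g_{s,r}(m)$ be the coefficients of $\Phi$ in the Bernstein basis of degree $m$. Then $\E g_{s,r}(\Bin(m,x))=\Phi(x)$. The numbers $m(g_{s,r}(i+1)-g_{s,r}(i))$ are the coefficients of $\Phi'$ in the basis of degree $m-1$. Lemma~\ref{lem:coef} bounds them by $3\exp(Ck^2/m)$. \qed

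\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Given the first part of the sample, let $p_j=\Pr(J=j)$ and $\eta_j=\E[Z\mid J=j]$ for a fresh observation. Note that $n'\ge n/2\ge4mB$.

\paragraph{Step 1: The target.} The nets are disjoint, so $T$ determines $J$. Given $J$, the score $T$ is independent of $(S,Z)$. Therefore $\E[Z\mid T]=\eta_J$ and $\E[S\mid T]=\E[S\mid J]$. Since $\norm{T-V}\le1/n$,
\begin{equation}
\label{eq:target}
\Bigl|\CE-\sum_jp_j\Phi_j\Bigr|\le\frac1n,\qquad
\Phi_j:=\E_{V\sim\nu_{\bar s_j}}\norm{\eta_j-V}\in[0,D].
\end{equation}

\paragraph{Step 2: Displacement and injected error.} Let $l_j$ be the difference between the values of $\tau$ at the two ends of bin $j$, with $0$ and $1$ as the outermost ends. Pool a fresh score with the $4mB-1$ sample scores. Write $\tau_{(1)}\le\dots\le\tau_{(4mB)}$ for the sorted values, and set $\tau_{(0)}=0$ and $\tau_{(4mB+1)}=1$. The rank of the fresh score is uniform and independent of these values. If it lies in $(4m(j-1),4mj]$, then $J=j$ and $l_J=\tau_{(4mj+1)}-\tau_{(4m(j-1))}$. These $B$ differences sum to at most $2$. So $\E l_J\le2/B$, and by Jensen's inequality $\E l_J^{1/d}\le2B^{-1/d}$.

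Any two scores in bin $j$ are within $Ll_j^{1/d}$ of each other. This gives $\E\norm{S-\bar s_J}\le2LB^{-1/d}$. Given the cut points, the $4m-1$ scores inside bin $j$ are distributed as an i.i.d.\ sample from the law of $S$ given $J=j$. By the Cauchy--Schwarz inequality, their mean $\bar s_j$ is within $\sqrt D\,Ll_j^{1/d}/\sqrt m$ of $\E[S\mid J=j]$ in expectation. Adding $\E\norm{\bar s_J-T}\le\omega+1/n$ to these two bounds proves \eqref{eq:cost}.

\paragraph{Step 3: Every bin has enough labels.} This is clear if $B=1$. Otherwise $p_j$ is distributed as the $4m$-th smallest of $4mB-1$ independent uniform variables. By a Chernoff bound,
\[
\Pr\Bigl(p_j<\frac1{2B}\Bigr)=\Pr\Bigl(\Bin\bigl(4mB-1,\tfrac1{2B}\bigr)\ge4m\Bigr)\le e^{-2m/3}.
\]
If $p_j\ge1/(2B)$, then $N_j$ is binomial with mean at least $2m$, and $\Pr(N_j<m)\le e^{-m/4}$. Hence $\Pr(\min_jN_j<m)\le2Be^{-m/4}$.

\paragraph{Step 4: Concentration.} Define $\widetilde\CE$ in the same way as $\CEhat$, but with $U_j=\Phi_j$ when $N_j<m$. The two agree unless $\min_jN_j<m$, and they never differ by more than $D$.

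Condition on the first part of the sample and on the bins $J_i$ of the remaining observations. The labels are then independent, and $Z_{i,r}$ is Bernoulli with mean $\eta_{J_i,r}$. By Definition~\ref{def:dither}, $U_j$ has mean $\Phi_j$. So $\widetilde\CE$ has conditional mean $\frac1{n'}\sum_i\Phi_{J_i}$. A label in bin $j$ belongs to a fraction $m/N_j$ of the subsets. Changing it moves $U_j$ by at most $DG/N_j$, and moves $\widetilde\CE$ by at most $DG/n'$.

Apply the bounded differences inequality to the labels, and then Hoeffding's lemma to the i.i.d.\ variables $\Phi_{J_i}$. For all real $t$,
\[
\E\exp\Bigl(t\Bigl(\widetilde\CE-\sum_jp_j\Phi_j\Bigr)\Bigr)
\le\exp\Bigl(\frac{t^2D^2(G^2+1)}{8n'}\Bigr)\le\exp\Bigl(\frac{t^2D^2G^2}{2n}\Bigr).
\]
So the difference is sub-Gaussian with variance proxy $D^2G^2/n$. Together with \eqref{eq:target} and Step~3, this gives \eqref{eq:risk} and the tail bound. \qed

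\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
\label{app:mainupper}

Take $B=\lceil(4L/h)^d\rceil$, so that $2LB^{-1/d}\le h/2$ and $m\asymp nh^d$. The conditions \eqref{eq:range} imply $h\ge C_0/n$ and $\beta\ge\sqrt{C_0h/n}\ge C_0/n$. For large $C_0$ we thus have
\[
m\ge8\log n,\qquad \frac1n\le\frac\beta4,\qquad \frac{2L\sqrt D}{B^{1/d}\sqrt m}\le\frac\beta4 .
\]
The last two terms of \eqref{eq:risk} are then $O(1/n)$. By \eqref{eq:cost}, any dither of width at most $\beta/4$ meets both constraints.

Suppose first that $\lambda\le\log(1/h)$. Use Lemma~\ref{lem:narrow} with $k\asymp1/\beta$ large enough for width $\beta/4$. Then $k^2/m\le C\lambda\le C\log n$. So $k/m$ is small when $C_0$ is large, as the lemma requires. By \eqref{eq:risk}, the risk is at most $Ce^{C\lambda}/\sqrt n$.

Now let $\lambda$ be arbitrary. Take $k=\lfloor c\sqrt{m\log(1/h)}\rfloor$, with $c$ so small that Lemma~\ref{lem:narrow} gives gain at most $3h^{-1/4}$. Again the lemma applies for large $C_0$. Compute $\CEhat$ for this dither, but deploy the kernel with $V=\bar s_J$. Then \eqref{eq:cost} holds with $\omega=0$, and \eqref{eq:target} holds with an extra error of $C/k$. The risk is at most
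\[
\frac Ck+\frac{Ch^{-1/4}}{\sqrt n}\le\frac{C}{\sqrt{nh^d\log(1/h)}} .
\]
When $\lambda>\log(1/h)$, this term attains the minimum in the theorem, provided that the constant in the exponent is at least $d/2$. \qed

\section{Matching Lower Bound on Rate}

Fix a direction $v$ parallel to $\M$ with $\norm v=1$, and write $q_{s+\theta v}=q_s+\theta\dot q$. Choose $\rho>0$ so small that $s+\theta v$ lies in the relative interior of $\M$ for all $s\in\M_0$ and $|\theta|\le2\rho$. The probabilities $q_{s+\theta v}(w)$ are then bounded away from zero. After decreasing $\rho$, we also have
\begin{equation}
\label{eq:complex}
\sum_w\bigl|q_s(w)+\rho\sin(\phi+\ii y)\,\dot q(w)\bigr|\le1+y^2
\qquad(s\in\M_0,\ \phi\in\R,\ 0\le y\le1).
\end{equation}
Indeed, the real parts of the summands form a probability vector bounded away from zero, the imaginary parts are $O(\rho y)$, and $|a+\ii b|\le a+b^2/(2a)$ for $a>0$.

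\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\paragraph{Step 1: A path of priors.} All integrals over $\phi$ are with respect to the uniform probability measure on $[-\pi,\pi]$. Define
\[
\mathcal F(\phi)=\frac{\sin^2k\phi}{\sin^2\phi}=\sum_{|l|<k}(k-|l|)e^{2\ii l\phi},\qquad
A=\int\mathcal F^2=\frac{2k^3+k}3,\qquad \varpi=\frac{\mathcal F^2}{A}.
\]
Then $\varpi$ is a probability density of the form $\sum_{|l|<2k}a_le^{2\ii l\phi}$, with $a_l\ge0$ and $\sum_la_l=k^4/A\ge k$. Put $\theta=\rho\sin\phi$ and $f(\phi)=\cos6k\phi$. We have $\int f\varpi=0$ and
\[
\int\theta^2\varpi\le\frac{\rho^2}{A}\int\mathcal F\le\frac{3\rho^2}{2k^2}.
\]
The expansion $|\sin\phi|=-\frac2\pi\sum_{l\in\mathbb Z}e^{2\ii l\phi}/(4l^2-1)$ gives
\begin{equation}
\label{eq:gap}
\int|\theta|f\varpi=-\frac{2\rho}\pi\sum_{|l|<2k}\frac{a_l}{4(l+3k)^2-1}\le-\frac{\rho}{200k}.
\end{equation}

For $0\le\alpha\le1/2$, draw $\phi_1,\dots,\phi_B$ independently from the density $(1+\alpha f)\varpi$. Set $\theta_j=\rho\sin\phi_j$. Let $P$ have score law $\mu$ and calibration function $\eta(s)=s+\theta_jv$ on cell $j$. Write $\cD$ for the sample together with the internal randomness of the procedure. Let $\E_\alpha$ denote expectation over the prior and $\cD$, and let $\PP_\alpha$ be the marginal law of $\cD$. Then
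\begin{equation}
\label{eq:second}
(\E_\alpha\theta_j^2)^{1/2}\le2\rho/k .
\end{equation}

\paragraph{Step 2: The data barely depend on $\alpha$.} Let $N_j$ be the number of observations in cell $j$. Define
\[
\cL_j(\phi)=\prod_{i:J_i=j}\bigl(q_{S_i}(W_i)+\rho\sin\phi\;\dot q(W_i)\bigr),\qquad
\ell_j=\frac{\int f\cL_j\varpi}{\int\cL_j\varpi}\in[-1,1].
\]
The density of $\PP_\alpha$ with respect to $\PP_0$ is $p_\alpha=\prod_j(1+\alpha\ell_j)$. The function $\cL_j\varpi$ is a real trigonometric polynomial. Shifting the contour by $\ii y$, with $0\le y\le1$, gives
\[
\Bigl|\int f\cL_j\varpi\Bigr|\le\Bigl|\int e^{6\ii k\phi}\cL_j\varpi\Bigr|
\le e^{-6ky}\int|\cL_j(\phi+\ii y)|\,|\varpi(\phi+\ii y)| .
\]
Sum this over all possible labels in cell $j$. The left side becomes the conditional mean of $|\ell_j|$ under $\PP_0$, given the scores. On the right, \eqref{eq:complex} bounds the sum of $|\cL_j(\phi+\ii y)|$ by $(1+y^2)^{N_j}$. Parseval's identity for $\mathcal F$ gives $\int|\varpi(\phi+\ii y)|\le e^{4ky}$. Now average over $N_j\sim\Bin(n,1/B)$ and take $y=\min\{kB/n,1\}$. We obtain
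\[
\E_0|\ell_j|\le\exp(ny^2/B-2ky)\le e^{-ky}=e^{-\Gamma}.
\]

For a given $\alpha$, put
\[
\zeta_j=\frac{f(\phi_j)}{1+\alpha f(\phi_j)},\qquad
\bar\zeta_j=\E_\alpha[\zeta_j\mid\cD]=\frac{\ell_j}{1+\alpha\ell_j}.
\]
Both lie in $[-2,2]$. Given the scores, the $\bar\zeta_j$ are independent and centred under $\PP_\alpha$. Moreover,
\begin{equation}
\label{eq:fisher}
\E_\alpha\bar\zeta_j^2=\E_0\frac{\ell_j^2}{1+\alpha\ell_j}\le2e^{-\Gamma}.
\end{equation}
Therefore $\E_0|\partial_\alpha p_\alpha|=\E_\alpha|\sum_j\bar\zeta_j|\le\sqrt{2Be^{-\Gamma}}$.

Let $\epsilon\le1/2$ be a constant to be chosen below, and set
\[
\bar\alpha=\epsilon^2\min\{1,\ e^{\Gamma/2}/\sqrt{2B}\}.
\]
Let $Q$ be the measure with density $\min_{0\le\alpha\le\bar\alpha}p_\alpha$ with respect to $\PP_0$. This density is at least $1-\int_0^{\bar\alpha}|\partial_\alpha p_\alpha|\,d\alpha$. Hence
\begin{equation}
\label{eq:Q}
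Q\le\PP_\alpha\ \text{ for all }\alpha\in[0,\bar\alpha],\qquad\text{and $Q$ has mass at least }1-\epsilon^2 .
\end{equation}

\paragraph{Step 3: The calibration error is nearly additive.} Fix $\cD$, and hence the kernel. The joint law of a fresh pair $(S,T)$ does not depend on the vector $\boldsymbol\theta=(\theta_1,\dots,\theta_B)$. Put $\pi_j=\Pr(J=j\mid T)$ and $\psi=\E[S\mid T]-T$. The calibration error is
\[
F(\boldsymbol\theta)=\E_T\Bigl\lVert\psi+v\sum_j\theta_j\pi_j\Bigr\rVert .
\]
Let $\boldsymbol\theta^{(j)}$ be $\boldsymbol\theta$ with coordinate $j$ set to zero. Define the remainder $r_j$ by
\begin{equation}
\label{eq:split}
F(\boldsymbol\theta)=F(\boldsymbol\theta^{(j)})+\frac{|\theta_j|}B+r_j .
\end{equation}
Write $x_j=\psi+v\sum_{i\ne j}\theta_i\pi_i$. Since $\E_T\pi_j=1/B$,
\[
r_j=\E_T\bigl[\norm{x_j+v\theta_j\pi_j}-\norm{x_j}-|\theta_j|\pi_j\bigr].
\]
By the triangle inequality, the integrand is at most $2\min\{\norm{x_j},|\theta_j|\pi_j\}$ in absolute value. For each value of $T$, use the first bound when $j=\hat J(T)$ and the second otherwise. This gives
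\[
\sum_j|r_j|\le2\E_T\norm\psi+4\E_T\sum_{j\ne\hat J(T)}|\theta_j|\pi_j
=2\Lambda+4\E_{S,T}\bigl[|\theta_J|\,\mathbf 1\{J\ne\hat J(T)\}\bigr].
\]
The hypotheses hold for every $\boldsymbol\theta$, so they hold under each prior. The fresh cell $J$ is independent of $\boldsymbol\theta$. The Cauchy--Schwarz inequality and \eqref{eq:second} thus give
\begin{equation}
\label{eq:rem}
\E_\alpha\sum_j|r_j|\le\frac{2c_1+8\rho\sqrt{c_1}}k .
\end{equation}

\paragraph{Step 4: The posterior mean moves.} Let $M_\alpha=\E_\alpha[F(\boldsymbol\theta)\mid\cD]$. Differentiating the posterior density gives
\[
\partial_\alpha M_\alpha=\sum_j\E_\alpha[F(\boldsymbol\theta)(\zeta_j-\bar\zeta_j)\mid\cD].
\]
Insert \eqref{eq:split} in the $j$-th summand. The posterior is a product measure, so the term $F(\boldsymbol\theta^{(j)})$ contributes zero. Thus $\partial_\alpha M_\alpha=X_\alpha+X'_\alpha$, where
\[
X_\alpha=\frac1B\sum_j\E_\alpha\bigl[|\theta_j|(\zeta_j-\bar\zeta_j)\mid\cD\bigr],\qquad
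X'_\alpha=\sum_j\E_\alpha\bigl[r_j(\zeta_j-\bar\zeta_j)\mid\cD\bigr].
\]
We have $\E_\alpha[|\theta_j|\zeta_j]=\int|\theta|f\varpi$ and $|\zeta_j-\bar\zeta_j|\le4$. So \eqref{eq:gap}, \eqref{eq:second}, \eqref{eq:fisher} and \eqref{eq:rem} imply
\[
\E_\alpha X_\alpha\le-\frac\rho{200k}+\frac{2\rho\sqrt{2e^{-\Gamma}}}k,\qquad
(\E_\alpha X_\alpha^2)^{1/2}\le\frac{8\rho}k,\qquad
\E_\alpha|X'_\alpha|\le\frac{8c_1+32\rho\sqrt{c_1}}k .
\]
Let $\alpha\le\bar\alpha$. By \eqref{eq:Q} and the Cauchy--Schwarz inequality for the measure $\PP_\alpha-Q$,
\[
\int\partial_\alpha M_\alpha\,dQ\le\E_\alpha X_\alpha+\frac{8\rho\epsilon}k+\E_\alpha|X'_\alpha| .
\]
Choose $\epsilon$ and $c_1$ small and $C_1$ large, so that the right side is at most $-\rho/(400k)$. Integrating over $\alpha$ gives
\[
\int(M_0-M_{\bar\alpha})\,dQ\ge\frac{\rho\bar\alpha}{400k}.
\]

\paragraph{Step 5: Conclusion.} The estimate $\CEhat$ is a function of $\cD$. By Jensen's inequality and \eqref{eq:Q}, the risk is at least
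\[
\E_\alpha|\CEhat-F(\boldsymbol\theta)|\ge\E_\alpha|\CEhat-M_\alpha|\ge\int|\CEhat-M_\alpha|\,dQ
\]
for $\alpha=0$ and for $\alpha=\bar\alpha$. Adding the two bounds shows that the risk is at least $\rho\bar\alpha/(800k)$. Decreasing $c_1$ only strengthens the hypotheses, so the proposition follows. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
\label{app:mainlower}

Let $\M_0$ be a $d$-dimensional parallelepiped in the relative interior of $\M$. Fix a procedure that meets both constraints.

\paragraph{The parametric bound.} Let $S$ equal a fixed $s\in\M_0$. Let $\eta=s+\theta v$ with $\theta\in\{\rho,\rho+t\}$ and $t=c/\sqrt n\le\rho$. The two label laws have Kullback--Leibler divergence $O(t^2)$. For small $c$, Pinsker's inequality shows that the minimum $Q$ of the two laws of $\cD$ has mass at least $1/2$.

Given $\cD$, the calibration error $F(\theta)=\E_T\norm{s+\theta v-T}$ is convex in $\theta$. It satisfies $F(0)=\Delta$ and $F(\rho)\ge\rho-\Delta$. Hence $F(\rho+t)-F(\rho)\ge t(1-2\Delta/\rho)$. Integrate this against $Q$ and use $\int\Delta\,dQ\le h$. As in Step~5 above, twice the risk is at least $t(1/2-2h/\rho)$. For $h_0\le\rho/8$, the risk is therefore at least $c/\sqrt n$.

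\paragraph{Choosing the cells.} Let $\mu$ be uniform on $\M_0$. Divide $\M_0$ into $B=b^d$ congruent parallelepipeds by cutting each side into $b$ parts. Let $\hat J(T)$ be a cell nearest to $T$. If $\norm{T-S}\le u$ and $S$ is farther than $2u$ from every other cell, then $\hat J(T)=J$. By Markov's inequality, with $u=\sqrt{h/b}$,
\begin{equation}
\label{eq:decode}
\Pr(\hat J(T)\ne J)\le Cbu+h/u\le C\sqrt{bh}.
\end{equation}
Take $b=\lfloor c/h\rfloor$, with $c\le1$ so small that this is at most $c_1$. For small $h_0$ we have $B\asymp h^{-d}$, $B\le h^{-d}\le n$ and $\log B\ge C_1$.

\paragraph{Choosing $k$.} Let
\[
k=\lfloor k_*\rfloor,\qquad k_*=\min\bigl\{c_1/\beta,\ 2\sqrt{(n/B)\log B}\bigr\}.
\]
For small $h_0$ we have $k_*\ge1$, so $k\ge k_*/2$. Also $\E\Lambda\le\beta\le c_1/k$. If $C_0\ge4$, then $n/B\ge4\log B$. This gives $k\le n/B$, and so $\Gamma=k^2B/n$.

If the second term attains the minimum in $k_*$, then $\Gamma\ge\log B\ge C_1$. Proposition~\ref{prop:lower} gives risk at least $c_1/k\ge c/\sqrt{nh^d\log(1/h)}$.

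If the first term attains it, then $\Gamma\asymp\lambda$. When $\Gamma<C_1$, the parameter $\lambda$ is bounded, and the parametric bound suffices. When $\Gamma\ge C_1$, use $k\sqrt B=\sqrt{n\Gamma}$ and $e^{\Gamma/4}\ge\sqrt\Gamma$. Proposition~\ref{prop:lower} gives risk at least
\[
c_1\min\Bigl\{\frac1k,\ \frac{e^{\Gamma/2}}{\sqrt{n\Gamma}}\Bigr\}
\ge c\min\Bigl\{\frac1{\sqrt{nh^d\log(1/h)}},\ \frac{e^{c\lambda}}{\sqrt n}\Bigr\}.
\]

\paragraph{The threshold.} If $nh_n^{d+2}$ is bounded below, then \eqref{eq:range} holds with $\beta=h_n$ for large $n$, and $\lambda$ is bounded. The upper bound gives $R_n(h_n)=O(1/\sqrt n)$. Conversely, suppose that $nh_n^{d+2}\to0$ along a subsequence. Replace $h_n$ by $\max\{h_n,(C_0\log n/n)^{1/d}\}$, which can only decrease $R_n$. Along the subsequence we still have $h_n\to0$ and $\lambda\to\infty$. The lower bound gives $\sqrt n\,R_n(h_n)\to\infty$. \qed

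\subsection{Proof of Corollary~\ref{cor:samples}}
\label{app:samples}

Put $x=\varepsilon^2H\le h^{-d}$ and $t=\log(e+x)$. The claimed sample size is $n_0=\varepsilon^{-2}(1+x/t)$. Consider $n=an_0$ for a constant $a$, ignoring rounding. We have $n_0h^d\ge\max\{\varepsilon,h\}^{-2}/t$. This exceeds any given multiple of $\log(1/h)$ once $c_0$ is small. So \eqref{eq:range} holds with $\beta=h$ for both values of $a$ chosen below.

Let $a$ be large. If $\varepsilon\ge h$, the second term in Theorem~\ref{thm:main} gives $R_n(h)\le C\varepsilon/\sqrt a$, because $n\ge aH/t$ and $t\le C\log(1/h)$. If $\varepsilon<h$, then $\lambda=H/n\le t/a$. Hence $e^{C\lambda}\le(e+x)^{1/4}\le C\sqrt{1+x/t}$, and the first term gives the same bound. In both cases $R_n(h)\le\varepsilon$.

Let $a$ be small. Since $x/\log(e+x)$ is increasing, $h^{-d}/\log(1/h)\ge c(1+x/t)$. We also have $e^{c\lambda}\ge c\sqrt{1+x/t}$. This is clear for $x\le2$. For $x>2$ we have $t\le x$, so $\lambda\ge H/n\ge t/(2a)$ and $e^{c\lambda}\ge e+x$. Theorem~\ref{thm:main} now gives $R_n(h)\ge c\varepsilon/\sqrt a>\varepsilon$. The result follows because $R_n(h)$ is non-increasing in $n$. \qed

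\subsection{Proof of Corollary~\ref{cor:sech}}
\label{app:sech}

In both parts we apply Proposition~\ref{prop:lower} with $B\asymp h^{-d}$ and $k=\lfloor2\sqrt{(n/B)\log B}\rfloor$. As in Appendix~\ref{app:mainlower}, $\Gamma\ge\log B\ge C_1$, and the resulting bound $c_1/k$ has the claimed order. It remains to choose $\mu$ and to check the two hypotheses.

\paragraph{Part (a).} Let $\mu$ be uniform on the grid points in $\M_0$, each forming its own cell. Then $T=S$, so $\Lambda=0$ and $T$ determines $J$.

\paragraph{Part (b).} The kernel acts independently on the mean $u_1=s_1$ and the variance $u_2=s_2-s_1^2$. It draws $\tilde u_r$ with density proportional to $\sech((\tilde u_r-u_r)/h)$, on $[0,1]$ for $r=1$ and on $[0,1/4]$ for $r=2$. The deployed score is $T=(\tilde u_1,\tilde u_1^2+\tilde u_2)$, which determines $\tilde u$.

Let $u$ be uniform on $[0.4,0.6]\times[0.1,0.2]$. The corresponding set of scores $\M_0$ lies in the interior of $\M$. Divide the rectangle into $b\times b$ equal cells, with $b=\lfloor c/h\rfloor$. Since $\E\norm{\tilde u-u}=O(h)$, the argument for \eqref{eq:decode}, applied in the coordinates $u$, gives $\Pr(\hat J(T)\ne J)\le c_1$.

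Let $\chi(x)=\sech(x/h)/(\pi h)$. On its support, the conditional density of $\tilde u_r$ is $(1+O(e^{-c/h}))\,\chi(\tilde u_r-u_r)$. Put $\Psi(x)=\int_{|x|}^\infty y\chi(y)\,dy$. Then $\Psi'(x)=-x\chi(x)$ and $\int\Psi=\int y^2\chi(y)\,dy=O(h^2)$. If $u_r$ is uniform on $[a,a']$, it follows that
\[
\E\bigl|\E[u_r-\tilde u_r\mid\tilde u]\bigr|
\le\frac1{a'-a}\int_\R|\Psi(a-t)-\Psi(a'-t)|\,dt+O(e^{-c/h})=O(h^2).
\]
Finally,
\[
S_2-T_2=(u_2-\tilde u_2)+2\tilde u_1(u_1-\tilde u_1)+(u_1-\tilde u_1)^2 .
\]
Hence $\Lambda=O(h^2)$. So $k\Lambda\le Ch^3\sqrt{n\log n}$, which is at most $c_1$ when $nh^6\log n$ is small enough. \qed

\section{Two Variants of the Perturbation}
\label{app:variants}

\paragraph{Without bin-specific rounding.} Use the Beta dither. Before dithering, move each centre $\bar s_j$ to the nearest point of a grid in $[0,1]^D$ whose mesh is a large multiple of $\sqrt{\log n/m}$. Merge bins that share a centre, and deploy $T=V$. For $0<a<m$ we have $\Pr(\Bet(a,m-a)\le x)=\Pr(\Bin(m-1,x)\ge a)$. So, by Hoeffding's inequality, the bin $\hat J(T)$ whose centre is nearest to $T$ equals $J$ with probability $1-O(1/n)$. Consequently,
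\[
\E\norm{\E[\eta_J\mid T]-\eta_J}\le2\,\E\norm{\eta_J-\eta_{\hat J(T)}}=O(1/n),
\]
and \eqref{eq:target} holds with error $O(1/n)$. Merging only increases the counts, and Step~4 of Appendix~\ref{app:upper} is unchanged. The displacement is $O(B^{-1/d}+\sqrt{B\log n/n})$. Taking $B\asymp(n/\log n)^{d/(d+2)}$ gives risk $O(1/\sqrt n)$ at displacement $O((\log n/n)^{1/(d+2)})$.

\paragraph{Without data dependence.} Let $4/n\le h\le1$. Use a fixed partition of $\M$ into $B=O(h^{-d})$ bins of diameter at most $h/2$, with one fixed centre in each. Use the Beta dither of order $m=\lceil4D^2/h^2\rceil$ and the bin-specific nets. This kernel does not depend on the data, and its displacement is at most $h$.

Compute the estimate from all $n$ observations. In a bin with $0<N_j<m$, let $U_j$ be $\Phi_j$ with $\eta_j$ replaced by the empirical mean of $Z$. Its expected error is at most $D/\sqrt{N_j}$. These bins therefore contribute at most $DB\sqrt m/n$ to the risk in total. Step~4 of Appendix~\ref{app:upper} then gives risk $O(n^{-1/2}+h^{-d-1}/n)$, which is parametric for $h\ge n^{-1/(2d+2)}$.

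\section{Open Questions}
\label{app:open}
\begin{enumerate}
\item What is the threshold for kernels that may not depend on the data? We show only that its order lies between $n^{-1/(d+2)}$ and $n^{-1/(2d+2)}$.
\item What is the exact rate when cells hold fewer than $\log n$ observations, or when the number of classes grows with $n$? Theorem~\ref{thm:main} covers neither case.
\item Do similar dithers exist for calibration errors that are not sums over coordinates, such as the Euclidean error?
\end{enumerate}

\end{document}
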